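\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,esint}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Hil}{\mathbb{H}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
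\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1$^\circ$.}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Well-posedness of gradient flows in the sliced Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sliced Wasserstein (SW) distance is used as an inexpensive substitute for the Wasserstein distance in the Jordan--Kinderlehrer--Otto scheme, but the evolution that the resulting scheme approximates has not been identified. Park and Slep\v{c}ev showed that the standard metric theory fails in the SW space even for smooth potential energies, and left the well-posedness of SW gradient flows open. Here we develop a well-posedness theory, in every dimension, for the sum of the entropy and smooth potential and interaction energies. On any convex domain, including $\R^d$, the scheme converges along subsequences to global weak solutions of an explicit nonlocal system. On bounded convex $C^{1,1}$ domains, each datum that is bounded below and has finite slope generates a strong solution. While it exists, this solution is unique among all curves satisfying the energy-dissipation inequality, and the scheme converges to it with first order. Strong solutions are global near minimizers of the energy, and every weak solution becomes strong after a finite time. The main ingredient is a subgradient inequality for the entropy with an error of order $SW^2$.
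\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\subsection*{Notation}
\begin{itemize}
\item[] $\fint\cdot\,d\theta$ -- the average over the unit sphere $\Sph$
\item[] $Rf(\theta,r)$ -- the integral of $f$ over $\{x\cdot\theta=r\}$; its dual is $R^\ast g(x)=\fint g(\theta,x\cdot\theta)\,d\theta$
\item[] $\hat\mu^\theta$ -- the image of $\mu$ under $x\mapsto x\cdot\theta$; $\hat\mu$ is the corresponding probability measure on $\Sph\times\R$
\item[] $Q_\mu$, $\Hil$ -- the slice-wise quantile function and the Hilbert space containing it; see \eqref{eq:embed}
\item[] $\B w$ -- the vector field $R^\ast(\theta w)$; see \eqref{eq:B}
\item[] $\partial\E(\mu)$, $\Sl(\mu)$ -- the set of subgradients and their least norm; see Definition~\ref{def:sub}
\item[] $|\mu'|$, $|\partial\E|$, $|\partial^-\E|$ -- the metric derivative, metric slope and narrowly relaxed slope for $SW$, as in~\cite{AGS}
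\item[] $\Reg(a,M)$ -- the measures with density at least $a$ on $\Omega$ and with $\Sl\le M$
\end{itemize}

\section{Introduction}

Evaluating the sliced Wasserstein distance of Rabin, Peyr\'e, Delon, and Bernot~\cite{RPDB} only requires solving transport problems on lines. It is therefore natural to use it in the variational scheme of Jordan, Kinderlehrer, and Otto~\cite{JKO}. Bonet, Courty, Septier, and Drumetz~\cite{BCSD} did so in order to minimize free energies in high dimensions. They left open what the scheme converges to as the time step vanishes, and whether the limit is unique.

Park and Slep\v{c}ev~\cite{PS} showed why the question is difficult. The SW space is not a length space. Its metric resembles the $\dot H^{-(d+1)/2}$ norm near positive densities and the Wasserstein metric near discrete measures. As a result, the slope of a smooth potential energy need not be lower semicontinuous, and its relaxation need not be an upper gradient~\cite[Section 7]{PS}. They derived a formal evolution equation, whose order exceeds that of its Wasserstein counterpart by $d-1$, and posed the construction of a well-posedness theory as an open problem.

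Here we give such a theory for energies that contain the entropy with any positive weight. We prove global existence of weak solutions, local existence of strong solutions, weak-strong uniqueness, and eventual regularity. We also prove convergence of the scheme at a linear rate. The strong solutions are curves of maximal slope for the metric slope itself.

\subsection{Setting}
Let $d\ge2$ and let $W$ be the quadratic Wasserstein distance. For $\mu,\nu\in\PP_2(\R^d)$ we set
\[SW^2(\mu,\nu)=\fint W^2(\hat\mu^\theta,\hat\nu^\theta)\,d\theta.\]
Let $\Omega\subset\R^d$ be nonempty, open and convex. We define $\Ent(\mu)=\int\rho\log\rho$ if $\mu=\rho\,dx$ is concentrated on $\Omega$, and $\Ent(\mu)=+\infty$ otherwise. The letter $\rho$ always denotes the density of $\mu$. Given $V\in C^\infty(\R^d)$ bounded below and an even $U\in C_c^\infty(\R^d)$, we consider
\[\E(\mu)=\Ent(\mu)+\int V\,d\mu+\frac12\int U\ast\mu\,d\mu,\qquad V_\mu:=V+U\ast\mu .\]
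Other positive weights of the entropy are obtained by rescaling $V$, $U$ and time. Given $\mu_0$ of finite energy and $\tau>0$, the sliced JKO scheme is
\begin{equation}\label{eq:JKO}
\mu_k\in\argmin_{\mu}\Big\{\E(\mu)+\frac{SW^2(\mu,\mu_{k-1})}{2\tau}\Big\},\qquad \mu^\tau_t:=\mu_k\ \text{ for }t\in((k-1)\tau,k\tau].
\end{equation}
We will see that its limit is described by the system
\begin{equation}\label{eq:PDE}
\begin{aligned}
\partial_t\hat\mu_t^\theta+\partial_r\big(v_t(\theta,\cdot)\,\hat\mu_t^\theta\big)&=0&&\text{on }\R,\text{ for a.e. }\theta,\\
\rho_t(x)\fint\theta\,v_t(\theta,x\cdot\theta)\,d\theta&=-\nabla\rho_t(x)-\rho_t(x)\nabla V_{\mu_t}(x)&&\text{in }\Omega .
\end{aligned}
\end{equation}
The unknowns are the probability densities $\rho_t$ on $\Omega$ and the velocities $v_t\in L^2(\hat\mu_t)$ of their projections.

\subsection{Summary of results}
We write $X\lesssim Y$ for $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$. Constants may always depend on $d,\Omega,V,U$. From Section~\ref{sec:pos} on, $\Omega$ is bounded and has $C^{1,1}$ boundary.

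\smallskip
\emph{Weak solutions.} In Section~\ref{sec:weak} we introduce an explicit, lower semicontinuous substitute $\Sl$ for the metric slope. Theorem~\ref{thm:exist} shows that, for every datum of finite energy, the scheme converges along subsequences to solutions of \eqref{eq:PDE} that satisfy an energy-dissipation inequality.

\smallskip
\emph{Positivity and the subgradient inequality.} We call a measure \emph{regular} if it belongs to some $\Reg(a,M)$ with $a>0$. Smooth positive densities on $\overline\Omega$ are regular. Proposition~\ref{prop:pos} shows that among measures with $\Sl\le M$, a positive lower bound on the density survives small perturbations in $SW$. The central estimate of the paper is Theorem~\ref{thm:key}: if $w$ is a subgradient at a regular $\mu$, then
\[\E(\nu)\ge\E(\mu)+\langle w,Q_\nu-Q_\mu\rangle-\Lambda\,SW^2(\mu,\nu)\qquad\text{for all }\nu\in\PP_2(\R^d).\]
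The constant $\Lambda$ depends on $\mu$ and $w$ only through the lower bound of the density and the $L^2$ norm of $w$.

\smallskip
\emph{Well-posedness and convergence of the scheme.} Our main result is Theorem~\ref{thm:main}. A regular datum generates a strong solution on a maximal interval $[0,T_\ast)$. On that interval it coincides with every weak solution and depends continuously on the datum. Theorem~\ref{thm:rate} shows that
\[\sup_{0\le t\le T}SW(\mu^\tau_t,\mu_t)\le C\tau\qquad\text{for each }T<T_\ast.\]
In general the limit is not the Wasserstein gradient flow with time dilated by $d$ (Remark~\ref{rmk:FP}).

\smallskip
\emph{Long-time behavior.} Theorem~\ref{thm:long} shows that every weak solution is eventually strong, and that $T_\ast=\infty$ near minimizers. When $U=0$, every weak solution converges exponentially to the Gibbs measure, and we bound the rate using only the one-dimensional marginals of that measure.

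\smallskip
We do not determine whether $T_\ast$ can be finite. Uniqueness on $\R^d$, uniqueness for rough data, and energies without entropy are also not covered.

\subsection{Related works}
The closest works are~\cite{BCSD} and~\cite{PS}. Bonet et al.\ proved that the discrete solutions exist and are precompact on compact sets. Following a conjecture that they attribute to Santambrogio, they compared the limit with the Wasserstein flow. They also conjectured that the two have the same long-time limit, which Theorem~\ref{thm:long} confirms in our setting for $U=0$. Park and Slep\v{c}ev obtained two-sided bounds for the slope of potential energies at positive densities. Remark~\ref{rmk:formal} relates their formal equation to \eqref{eq:PDE}. The failure of geodesics in sliced spaces was also studied by Kitagawa and Takatsu~\cite{KT}.

Hess-Childs, Slep\v{c}ev, and Xu~\cite{HSX} introduced the Radon--Wasserstein geometry, in which particles move with velocities of the form $\B w$. Their flows are different from ours, but $\Sl^2$ is their metric tensor evaluated at the Wasserstein gradient of $\E$. The ``sliced Wasserstein flow'' of Bonnotte~\cite{Bon} is a different equation again: it is the \emph{Wasserstein} gradient flow of $\frac12SW^2(\cdot,\nu)$. Cozzi and Santambrogio~\cite{CS} recently proved its uniqueness for a class of targets. Hardion and Lavenant~\cite{HL} study gradient flows in the geometry of Sinkhorn divergences.

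On the abstract side, our existence proof follows De Giorgi's method~\cite{AGS,RS}. Inequalities like that of Theorem~\ref{thm:key} are studied under the names of $\varphi$-convexity and prox-regularity, and are known to yield local strong solutions in Hilbert spaces~\cite{DMT,PR,MT}. Muratori and Savar\'e~\cite{MS} identify curves of maximal slope with solutions of evolution variational inequalities when the latter form a flow. We give a direct argument suited to our local situation. The error estimate adapts the method of Nochetto, Savar\'e, and Verdi~\cite{NSV}; see also~\cite[Chapter 4]{AGS}. The deduction of eventual regularity from weak-strong uniqueness goes back to Leray~\cite{Ler}.

\section{Subgradients and weak solutions}\label{sec:weak}

In this section we give a meaning to \eqref{eq:PDE} and construct solutions. The domain may be unbounded.

\subsection{Subgradients}
Let $\Hil=L^2(\Sph\times(0,1))$ with the uniform probability measure. We denote its norm and inner product by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. If $Q_\mu(\theta,\cdot)$ is the quantile function of $\hat\mu^\theta$, then
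\begin{equation}\label{eq:embed}
SW(\mu,\nu)=\|Q_\mu-Q_\nu\| .
\end{equation}
When $\mu$ has a density, the map $w\mapsto w(\theta,Q_\mu(\theta,s))$ is unitary from $L^2(\hat\mu)$ onto $\Hil$, and we identify the two spaces. Under this identification $Q_\nu-Q_\mu$ is $T^\theta(r)-r$, where $T^\theta$ is the monotone map from $\hat\mu^\theta$ to $\hat\nu^\theta$.

For $w\in L^2(\hat\mu)$ we define the vector field $\B w$ below. Bessel's inequality gives the accompanying bound:
\begin{equation}\label{eq:B}
\B w(x):=\fint\theta\,w(\theta,x\cdot\theta)\,d\theta,\qquad d\,|\B w(x)|^2\le\fint w(\theta,x\cdot\theta)^2\,d\theta .
\end{equation}
In particular $d\|\B w\|_{L^2(\mu)}^2\le\|w\|^2$.

\begin{definition}[Subgradients]\label{def:sub}
For $\E(\mu)<\infty$, let $\partial\E(\mu)$ be the closed affine set of all $w\in L^2(\hat\mu)$ such that
\[\nabla\rho+\rho\nabla V_\mu=\rho\,\B w\quad\text{in }\mathcal D'(\Omega).\]
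Let $\Sl(\mu)$ be the least norm of its elements. We set $\Sl(\mu)=\infty$ if there are none or if $\E(\mu)=\infty$.
\end{definition}

Equivalently, for all $\xi\in C_c^\infty(\Omega;\R^d)$,
\begin{equation}\label{eq:weakform}
\langle w,P_\mu\xi\rangle=\int(\nabla V_\mu\cdot\xi-\nabla\cdot\xi)\,d\mu,\qquad\text{where }P_\mu\xi:=\frac{\theta\cdot R(\rho\xi)}{R\rho}
\end{equation}
and $0/0=0$. If $\Omega$ is bounded, then \eqref{eq:B} implies
\begin{equation}\label{eq:H1}
\|\sqrt\rho\|_{H^1(\Omega)}\lesssim1+\Sl(\mu).
\end{equation}

By~\cite[Propositions 2.1, 2.3, 2.4]{PS}, the SW space is complete, $SW$ is narrowly lower semicontinuous, and closed balls are narrowly compact. The second moment of $\mu$ is $d\,SW^2(\mu,\delta_0)$. Hence $\E$ is narrowly lower semicontinuous on balls and $\E\ge-C(1+SW(\cdot,\delta_0))$. These are the hypotheses of~\cite[Section 2.1]{AGS}. In particular, the minimizers in \eqref{eq:JKO} exist.

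\begin{proposition}[Properties of subgradients]\label{prop:sub}
\leavevmode
\begin{enumerate}
\item If $\mu$ minimizes $\E+SW^2(\cdot,\nu)/2\tau$, then $(Q_\nu-Q_\mu)/\tau\in\partial\E(\mu)$.
\item If $\rho_n\to\rho$ in $L^1$, then $P_{\mu_n}\xi\to P_\mu\xi$ in $\Hil$.
\item $\Sl$ is lower semicontinuous along narrowly convergent sequences with bounded energies and second moments. Moreover, $\Sl\le|\partial^-\E|\le|\partial\E|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\mu^\eps=(\mathrm{Id}+\eps\xi)_\#\mu$. Then
\[SW^2(\mu^\eps,\nu)\le\fint\!\int|x\cdot\theta+\eps\,\xi(x)\cdot\theta-T^\theta(x\cdot\theta)|^2\,d\mu\,d\theta,\]
with equality at $\eps=0$. The derivative of $\E(\mu^\eps)$ at $0$ is the right-hand side of \eqref{eq:weakform}. Minimality gives the claim.

(ii) Fix $\theta$. Write $p_n,p$ for the slices of $P_{\mu_n}\xi,P_\mu\xi$, and $f_n,f$ for those of $R\rho_n,R\rho$. We have $|p_n|,|p|\le\|\xi\|_\infty$ and
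\[\int|p_n-p|f_n\le\int|p_nf_n-pf|+\int|p||f-f_n|\le2\|\xi\|_\infty\|\rho_n-\rho\|_{L^1}.\]
For bounded continuous $\tilde p$ we have $\tilde p\circ Q_{\mu_n}\to\tilde p\circ Q_\mu$ a.e., and $\int|p-\tilde p|f_n\to\int|p-\tilde p|f$. The last integral can be made arbitrarily small. Thus $p_n\circ Q_{\mu_n}\to p\circ Q_\mu$ in $L^1(0,1)$, and we conclude by bounded convergence.

(iii) Let $\mu_n\to\mu$ be such a sequence, so that $\E(\mu)<\infty$. Suppose $w_n\in\partial\E(\mu_n)$ and $w_n\rightharpoonup w$ in $\Hil$. The densities are bounded in $W^{1,1}_{loc}(\Omega)$, so they converge in $L^1_{loc}(\Omega)$. Since all have mass one, they converge in $L^1$. By (ii) we can pass to the limit in \eqref{eq:weakform}, so $w\in\partial\E(\mu)$. This proves lower semicontinuity.

By~\cite[Lemma 3.1.5]{AGS} there are $\tau_n\to0$ and minimizers $\nu_n$ of $\E+SW^2(\cdot,\mu)/2\tau_n$ such that $SW(\nu_n,\mu)/\tau_n\to|\partial\E|(\mu)$. By (i) and lower semicontinuity, $\Sl\le|\partial\E|$. Using lower semicontinuity again gives $\Sl\le|\partial^-\E|$.
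\end{proof}

\subsection{Existence of weak solutions}

\begin{definition}[Weak solutions]
A locally absolutely continuous curve $(\mu_t)_{t\ge0}$ in the SW space with $\E(\mu_0)<\infty$ is a \emph{weak solution} if
\begin{equation}\label{eq:incl}
-\partial_tQ_{\mu_t}\in\partial\E(\mu_t)\quad\text{for a.e. }t
\end{equation}
and if it satisfies the energy-dissipation inequality
\begin{equation}\label{eq:EDI}
\E(\mu_t)+\frac12\int_s^t\big(|\mu'|^2(u)+\Sl^2(\mu_u)\big)\,du\le\E(\mu_s)\quad\text{for all }t\ge s.
\end{equation}
We require \eqref{eq:EDI} for $s=0$ and, when $\Omega$ is bounded, also for a.e.\ $s>0$.
\end{definition}

With $v_t=\partial_tQ_{\mu_t}$, the inclusion \eqref{eq:incl} is the second line of \eqref{eq:PDE}. The first line follows by differentiating $\fint\int_0^1\varphi(\theta,Q_{\mu_t})\,ds\,d\theta$ for test functions $\varphi$.

\begin{theorem}[Global existence]\label{thm:exist}
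Let $\E(\mu_0)<\infty$. Every sequence $\tau\to0$ has a subsequence along which $\mu_t^\tau$ converges narrowly for all $t\ge0$. The limit is a weak solution.
\end{theorem}

\begin{remark}[The formal equation]\label{rmk:formal}
The operator $\B$ has a kernel, which contains every spherical harmonic $Y(\theta)$ of degree three. Since the mean of $\hat\mu^\theta$ is linear in $\theta$, the velocity of every absolutely continuous curve in the SW space is orthogonal to $Y$. This is one of the classical moment conditions for the Radon transform.

The formal equation of~\cite[Section 7.1]{PS} selects a subgradient by the Radon inversion formula, and this choice can violate the condition. For example, consider the potential energy whose potential has Fourier transform $i\phi(|\xi|)Y(\xi/|\xi|)$, with $0\le\phi\in C_c^\infty(0,\infty)$ and $\phi\not\equiv0$. The selected velocity is a nonzero multiple of $Y(\theta)\int_0^\infty\phi(s)s^d\cos(sr)\,ds$, which is not orthogonal to $Y$ at the standard Gaussian. In \eqref{eq:PDE} the component of $v_t$ in $\ker\B$ is left free and acts as a Lagrange multiplier.
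\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
For $t\in((k-1)\tau,k\tau]$ let $w_t^\tau=w_k:=(Q_{\mu_{k-1}}-Q_{\mu_k})/\tau$. By Proposition~\ref{prop:sub}, $w_k\in\partial\E(\mu_k)$.

We use the following facts from~\cite[Lemma 3.2.2, Corollary 3.3.4]{AGS}. There are functions $G^\tau\ge0$ such that
\begin{equation}\label{eq:DG}
\E(\mu_k)+\frac12\int_{i\tau}^{k\tau}\big(\|w^\tau_t\|^2+G^\tau(t)^2\big)\,dt=\E(\mu_i)\qquad\text{for }i\le k.
\end{equation}
On bounded time intervals, these integrals and the second moments are bounded uniformly in small $\tau$. Along a subsequence, $\mu^\tau_t\to\mu_t$ narrowly and $\E(\mu^\tau_t)\to\varphi(t)\ge\E(\mu_t)$ for all $t$. Finally, $\liminf G^\tau(t)\ge|\partial^-\E|(\mu_t)$ for a.e.\ $t$.

\step{1} We may assume $w^\tau\rightharpoonup w$ in $L^2(0,T;\Hil)$ for all $T$. Quantile functions converge a.e.\ under narrow convergence, so $Q_{\mu_t}=Q_{\mu_0}-\int_0^tw_s\,ds$.

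For compact $K\subset\Omega$ we have $\|\nabla\rho^\tau_t\|_{L^1(K)}\le C_K+\|w_t^\tau\|$. Hence mollification at scale $\eps$ changes $\rho^\tau$ by $O(\eps)$ in $L^1((0,T)\times K)$, uniformly in $\tau$. The mollified densities converge and mass is conserved, so $\rho^\tau\to\rho$ in $L^1((0,T)\times\Omega)$. By Proposition~\ref{prop:sub}(ii), $P_{\mu_t^\tau}\xi\to P_{\mu_t}\xi$ in $L^2(0,T;\Hil)$. We can therefore pass to the limit in \eqref{eq:weakform}, integrated over any time interval. Using a countable $C^1$-dense family of fields $\xi$, we obtain \eqref{eq:incl}.

\step{2} By \eqref{eq:DG}, Fatou's lemma and Proposition~\ref{prop:sub}(iii), inequality \eqref{eq:EDI} holds for all $s$ with $\varphi(s)$ on the right. We have $\varphi(0)=\E(\mu_0)$. Suppose $\Omega$ is bounded. For a.e.\ $s$, Fatou's lemma gives a further subsequence along which $\|w^\tau_s\|$ is bounded. By \eqref{eq:H1} and Rellich's theorem, $\rho_s^\tau$ converges along it in $L^p$ for some $p>1$. Thus $\varphi(s)=\E(\mu_s)$.
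\end{proof}

\section{Positivity and continuity of densities with finite slope}\label{sec:pos}

From now on $\Omega$ is bounded and convex with $C^{1,1}$ boundary. We may then take $V\in C_c^\infty(\R^d)$, and $SW$ metrizes narrow convergence on the compact set $\PP(\overline\Omega)$. We fix $\ell>0$ such that every boundary point lies on the boundary of a ball of radius $\ell$ contained in $\Omega$. After a translation, $B(0,\ell)\subset\Omega$.

The goal of this section is Proposition~\ref{prop:pos}. We first show that the smooth terms of the energy are harmless.

\begin{lemma}[Smooth terms]\label{lem:smooth}
Let $\mathcal G(\mu)=\int V\,d\mu+\frac12\int U\ast\mu\,d\mu$. For each $\mu$ of finite energy there is $w_\mu$ with $|w_\mu|\lesssim1$ such that $\partial\E(\mu)=w_\mu+\partial\Ent(\mu)$ and
\[|\mathcal G(\nu)-\mathcal G(\mu)-\langle w_\mu,Q_\nu-Q_\mu\rangle|\lesssim SW^2(\mu,\nu)\quad\text{for all }\nu.\]
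\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $V_\mu=R^\ast g$, where
\[g(\theta,r)=c\,\mathrm{Re}\int_0^\infty\mathcal FV_\mu(s\theta)e^{isr}s^{d-1}\,ds.\]
The derivatives $\partial_rg$ and $\partial_r^2g$ are bounded uniformly in $\mu$. Set $w_\mu=\partial_rg$, so that $\B w_\mu=\nabla V_\mu$. With $\sigma=\nu-\mu$, Taylor's formula gives
\[\int V_\mu\,d\sigma=\fint\!\int_0^1\big(g(\theta,Q_\nu)-g(\theta,Q_\mu)\big)\,ds\,d\theta=\langle w_\mu,Q_\nu-Q_\mu\rangle+O(SW^2(\mu,\nu)).\]
The remaining term $\frac12\int U\ast\sigma\,d\sigma$ is a multiple of $\int\mathcal FU\,|\mathcal F\sigma|^2$. It is $O(SW^2(\mu,\nu))$ because $|\mathcal F\sigma(s\theta)|\lesssim s\,W(\hat\mu^\theta,\hat\nu^\theta)$.
\end{proof}

Applying the same representation to an extension of $\log\rho$ shows that smooth positive densities on $\overline\Omega$ are regular.

\subsection{Continuity}
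Let $m=R\mathbf 1_\Omega$ be the area of the hyperplane sections of $\Omega$. For $x\in\Omega$ set
\[\kappa(x)=\fint\frac{d\theta}{m(\theta,x\cdot\theta)},\qquad\zeta(x)=1-\inf\{s>0:x\in s\Omega\}.\]
The depth function $\zeta$ is concave and positive, and $\zeta((1-s)x)\ge s$ for $s\in[0,1]$.

\begin{lemma}[Averages of inverse sections]\label{lem:kappa}
For $x,y\in\Omega$,
\[\kappa(x)\lesssim\log\frac2{\zeta(x)}\qquad\text{and}\qquad D(x,y):=\fint\Big|\int_{x\cdot\theta}^{y\cdot\theta}\frac{dr}{m(\theta,r)}\Big|\,d\theta\lesssim|x-y|^{1/2}.\]
\end{lemma}

\begin{proof}
Write $x=(1-\zeta)p$ with $p\in\partial\Omega$, and let $B(z,\ell)\subset\Omega$ touch $p$. By convexity $B((1-\zeta)z,\ell)\subset\Omega$, and $x$ lies at distance $(1-\zeta)\ell$ from its center. Let $\phi\in[0,\pi/2]$ be the angle between $\theta$ and the line spanned by $p-z$. Then
\[m(\theta,x\cdot\theta)\gtrsim\big(1-(1-\zeta)^2\cos^2\phi\big)^{\frac{d-1}2}\gtrsim(\zeta+\phi^2)^{\frac{d-1}2}.\]
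Integrating the reciprocal against $\phi^{d-2}\,d\phi$ gives the first bound.

The function $D$ satisfies the triangle inequality, and $D(x,y)$ is at most the integral of $\kappa$ along $[x,y]$. Let $\delta=|x-y|/\diam\Omega$. Following the polygonal path through $x$, $(1-\delta)x$, $(1-\delta)y$, $y$, we find $D(x,y)\lesssim\delta\log(2/\delta)$.
\end{proof}

\begin{lemma}[H\"older estimate]\label{lem:holder}
Let $w\in\partial\E(\mu)$, $s\in[\frac12,1]$ and $c>0$. Suppose $\mu(s\Omega)>0$ and $R\rho\ge c\,R\mathbf 1_{s\Omega}$ a.e. Set $g(\theta,r)=\int_0^rw(\theta,r')\,dr'$. Then $\log\rho+V_\mu-R^\ast g$ is constant on $s\Omega$, and
\[[\log\rho+V_\mu]_{C^{1/4}(s\Omega)}\lesssim c^{-1/2}\|w\|.\]
In particular, $\log\rho$ is bounded in $C^{1/4}(\overline\Omega)$ uniformly over $\Reg(a,M)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:kappa}, rescaled to $s\Omega$,
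\begin{equation}\label{eq:absconv}
\fint\Big|\int_{x\cdot\theta}^{y\cdot\theta}|w|\,dr\Big|\,d\theta\lesssim c^{-1/2}\|w\|\,|x-y|^{1/4}\qquad\text{for }x,y\in s\Omega.
\end{equation}
So $G=R^\ast g$ is well defined and satisfies the H\"older bound. On hyperplanes meeting a given compact subset of $s\Omega$, the weight $R\rho$ is bounded below. Hence $G\in H^1_{loc}(s\Omega)$ and $\nabla G=\B w$. Since $2\nabla\sqrt\rho=\sqrt\rho\,(\B w-\nabla V_\mu)$, the function $\sqrt\rho\,e^{(V_\mu-G)/2}$ is constant on $s\Omega$. It is nonzero because $\mu(s\Omega)>0$. The last assertion follows by taking $s=1$, $c=a$ and using $\int\rho=1$.
\end{proof}

\subsection{Positivity}
We need a version of $R\rho$ that is defined on every hyperplane. Consider densities with $\sqrt\rho$ in a closed ball of $H^1(\Omega)$, equipped with the $L^1$ topology. By Sobolev's inequality, $\nabla\rho=2\sqrt\rho\,\nabla\sqrt\rho$ is bounded in $L^p$ for some $p>1$. So for $\chi\in C_c^\infty(\Omega;[0,1])$ the quantity
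\[R(\chi\rho)(\theta,r)=\int_{\{x\cdot\theta<r\}}\theta\cdot\nabla(\chi\rho)\,dx\]
is jointly continuous in $(\rho,\theta,r)$. Its supremum over $\chi$, denoted $\hat\rho(\theta,r)$, is the integral of the trace of $\rho$ over the section of $\Omega$. It agrees with $R\rho$ a.e., and
\begin{equation}\label{eq:lsc}
(\rho,\theta,r)\mapsto\hat\rho(\theta,r)\quad\text{is lower semicontinuous.}
\end{equation}

\begin{lemma}[Tangent hyperplanes carry mass]\label{lem:tangent}
Let $w\in\partial\Ent(\mu)$. Suppose $\rho\ge c>0$ a.e.\ on a ball $B'$ whose closure lies in $\Omega$. Then $\hat\rho>0$ on every hyperplane tangent to $B'$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $c$ and $B'$. Choose coordinates in which the hyperplane is $\{x_d=0\}$ and $B'=B(be_d,b)$. Suppose the trace of $\rho$ vanishes on the hyperplane.

For small $\eps$, the cylinder $Z=\{|x'|<\eps,\ 0<x_d<\eps^2/b\}$ lies in $\Omega$ and its top face lies in $B'$. Thus $\tilde\rho=\min\{\rho,c\}$ has trace $c$ on the top and $0$ on the bottom. Let $q=R(\tilde\rho\mathbf 1_Z)/R\rho\le1$. Since $|\nabla\tilde\rho|\le\tilde\rho\,|\B w|$,
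\[\eps^{d-1}\lesssim\int_Z|\nabla\tilde\rho|\le\fint\!\int|w|\,R(\tilde\rho\mathbf 1_Z)\,dr\,d\theta\le\|w\|\Big(c\,|Z|\fint\|q(\theta,\cdot)\|_\infty\,d\theta\Big)^{1/2}.\]
Let $\phi\in[0,\pi/2]$ be the angle between $\theta$ and the $x_d$-axis. A hyperplane with normal $\theta$ that meets $Z$ lies within distance $b\cos\phi+\eps\sin\phi+\eps^2/b$ of the center of $B'$. If $\phi\ge C\eps$ with $C$ large, it therefore cuts $B'$ in a set of area $\gtrsim\phi^{d-1}$. Sections of $Z$ have area $\lesssim\eps^{d-1}$. Hence $q\lesssim\min\{1,(\eps/\phi)^{d-1}\}$, and the average of this bound is $\lesssim\eps^{d-1}\log(1/\eps)$.

As $|Z|\simeq\eps^{d+1}$, we get $\eps^{d-1}\lesssim\|w\|\,\eps^d\sqrt{\log(1/\eps)}$. This is false for small $\eps$.
\end{proof}

\begin{proposition}[Stability of positivity]\label{prop:pos}
For all $a,M>0$ there is $\eps(a,M)>0$ with the following property. Suppose $\nu\in\PP(\overline\Omega)$ satisfies $\nu\ge a\,dx$ on $\Omega$. If $\Sl(\mu)\le M$ and $SW(\mu,\nu)\le\eps(a,M)$, then $\rho\ge a/4$ on $\Omega$.
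\end{proposition}

\begin{proof}
By Lemma~\ref{lem:smooth} we may assume $V=U=0$, after increasing $M$. Let $\Sl(\mu_n)\le M$ and $SW(\mu_n,\nu_n)\to0$ with $\nu_n\ge a\,dx$. It suffices to show that $\rho_n\ge a/4$ for some $n$. By \eqref{eq:H1} we may assume $\rho_n\to\rho$ in $L^1$, where $\sqrt\rho\in H^1(\Omega)$ and $\rho\ge a$.

\step{1} Fix $s\in[\frac12,1)$. The hyperplanes meeting $s\overline\Omega$ form a compact set. On it $m$ is continuous and positive, and $\hat\rho\ge am$. By \eqref{eq:lsc}, $\hat\rho_n\ge am/2$ on this set for large $n$. Lemma~\ref{lem:holder} shows that the functions $\log\rho_n$ are uniformly H\"older on $s\Omega$. They therefore converge uniformly there, and $\rho_n\ge a/2$ on $s\Omega$ for large $n$.

\step{2} Fix such an $n$. Let $s_n$ be the largest number in $[s,1]$ such that $\rho_n\ge a/4$ a.e.\ on $s_n\Omega$. Lemma~\ref{lem:holder} on $s_n\Omega$, with $c=a/4$, gives
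\[\rho_n\ge\frac a2\exp\big(-CMa^{-1/2}(1-s)^{1/4}\big)\ge\frac a3\quad\text{on }s_n\Omega,\]
provided $s$ was chosen close enough to $1$ in terms of $a$ and $M$.

Suppose $s_n<1$. A hyperplane meeting $s_n\overline\Omega$ either meets $s_n\Omega$ or is tangent to a ball contained in $s_n\Omega$. In both cases $\hat\rho_n>0$ on it, in the second case by Lemma~\ref{lem:tangent}. By \eqref{eq:lsc} and compactness, $\hat\rho_n$ has a positive lower bound on the hyperplanes meeting $s'\Omega$, for some $s'\in(s_n,1)$. By Lemma~\ref{lem:holder}, $\rho_n$ is continuous on $s'\Omega$. As $\rho_n\ge a/3$ on $s_n\Omega$, this contradicts the maximality of $s_n$. Hence $s_n=1$.
\end{proof}

\section{The subgradient inequality}\label{sec:key}

In this section we prove the estimate on which the uniqueness theory rests.

\begin{theorem}[Subgradient inequality]\label{thm:key}
For all $a,M>0$ there is $\Lambda=\Lambda(a,M)>0$ such that the following holds. If $\rho\ge a$ on $\Omega$, $w\in\partial\E(\mu)$ and $\|w\|\le M$, then
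\begin{equation}\label{eq:key}
\E(\nu)\ge\E(\mu)+\langle w,Q_\nu-Q_\mu\rangle-\Lambda\,SW^2(\mu,\nu)\qquad\text{for all }\nu\in\PP_2(\R^d).
\end{equation}
\end{theorem}

Combining \eqref{eq:key} with Proposition~\ref{prop:sub}(iii) identifies the metric slope. The equality of the two slopes below fails for potential energies~\cite[Section 7.3]{PS}.

\begin{corollary}[Formula for the slope]\label{cor:slope}
If $\E(\mu)<\infty$ and $\rho$ is bounded away from zero on $\Omega$, then $|\partial\E|(\mu)=|\partial^-\E|(\mu)=\Sl(\mu)$.
\end{corollary}

We cannot argue as in Lemma~\ref{lem:smooth}, because $w$ is only square integrable. Instead we estimate the error made in linearizing the slice-wise transport, and absorb it into the relative entropy $\KL(\nu|\mu)$. The delicate region consists of hyperplanes that barely meet $\Omega$, where the projected densities vanish. There the gain comes from averaging over directions.

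By Lemma~\ref{lem:smooth} it suffices to treat $\E=\Ent$. For the rest of this section we fix $\mu$ and $w\in\partial\Ent(\mu)$ as in the theorem, and constants may also depend on $a$ and $M$. By Lemma~\ref{lem:holder}, $\rho\simeq1$ on $\Omega$.

\subsection{Regularity of the projected densities}
Fix $\theta$ and suppress it from the notation. Let $(\alpha,\beta)$ be the projection of $\Omega$, so that $\ell\le-\alpha,\beta\le\diam\Omega$. Let $f=R\rho(\theta,\cdot)$, so that $f\simeq m$. Put $r_{-1}=\alpha$ and $r_k=(1-2^{-k})\beta$ for $k\ge0$, and define
\[I_k=[r_k,r_{k+1}),\qquad K_k=\{x\in\Omega:x\cdot\theta>r_k\},\qquad m_k=m(r_k).\]
By Brunn's theorem, $m^{1/(d-1)}$ is concave on $(\alpha,\beta)$. Hence
\[\Big(\frac{\beta-r'}{\beta-r}\Big)^{d-1}m(r)\le m(r')\lesssim m(r)\qquad\text{for }0\le r\le r'<\beta.\]
It follows that, uniformly in $\theta$ and $k\ge0$,
\begin{equation}\label{eq:caps}
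m_0\simeq1,\qquad f\simeq m\simeq m_k\simeq m_{k+1}\ \text{ on }I_k,\qquad|K_{k-1}|\simeq|K_k|\simeq2^{-k}m_k .
\end{equation}
Negative values of $r$ are covered by replacing $\theta$ with $-\theta$.

\begin{lemma}\label{lem:fprime}
The function $f$ belongs to $W^{1,1}_{loc}(\alpha,\beta)$, and $\int_{I_k}|f'|^2\lesssim(k+1)2^km_k^2$ for $k\ge0$.
\end{lemma}

\begin{proof}
Let $p\in\overline\Omega$ and $0\le\varphi\in C_c^\infty(\R)$. By convexity, $x-p$ has nonnegative outward normal component on $\partial\Omega$. Thus $\int_\Omega\nabla\cdot\big(\rho\,\varphi(x\cdot\theta)(x-p)\big)\ge0$. In the sense of distributions, this says
\begin{equation}\label{eq:cone}
(r-p\cdot\theta)f'\le(d-1)f+R\big(\rho\,(x-p)\cdot\B w\big).
\end{equation}
Choosing $p\cdot\theta=\alpha$ and $p\cdot\theta=\beta$ bounds $f'$ above and below by locally integrable functions. This proves the first claim.

Now let $K=K_{k-1}$, and let $b_\omega$ be the width of $K$ in the direction $\omega$. For $x\in K$ and $p\in\overline K$, the Cauchy--Schwarz inequality gives
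\[|(x-p)\cdot\B w(x)|^2\le\kappa(x)\psi(x),\qquad\psi(x):=\fint b_\omega^2\,(w^2m)(\omega,x\cdot\omega)\,d\omega .\]
Since $K$ is convex, its sections orthogonal to $\omega$ have area at most $d|K|/b_\omega$. Therefore
\[\int_K\psi\lesssim|K|\,\|w\|^2\lesssim2^{-k}m_k.\]

For $r\in I_k$, the section $\Sigma_r=\Omega\cap\{x\cdot\theta=r\}$ contains a point $z$ with $\zeta(z)=1-r/\beta\ge2^{-k-1}$. By concavity, $\zeta\ge s\zeta(z)$ on $z+(1-s)(\Sigma_r-z)$, which has relative area $(1-s)^{d-1}$. Lemma~\ref{lem:kappa} then gives $\int_{\Sigma_r}\kappa\lesssim(k+1)m_k$.

We apply \eqref{eq:cone} with $p\cdot\theta=r_{k-1}$ and with $p\cdot\theta=\beta$, and obtain
\[4^{-k}|f'(r)|^2\lesssim m_k^2+(k+1)m_k\int_{\Sigma_r}\psi\qquad\text{for a.e. }r\in I_k.\]
Integration over $I_k$ finishes the proof.
\end{proof}

\subsection{Linearization of slice-wise transport}
Let $\nu$ be an absolutely continuous probability measure on $\Omega$, and let $\sigma$ be the density of $\nu-\mu$. Let $T=T^\theta$ be the monotone map from $\hat\mu^\theta$ to $\hat\nu^\theta$. Define
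\[h=\min\{|\sigma|,\sigma^2\},\quad A=\int_\Omega h,\quad j(r)=\int_{\{x\cdot\theta>r\}}\sigma,\quad e(r)=j(r)-f(r)(T(r)-r).\]
Thus $e$ is the difference between the flux of the linear interpolation and the initial flux of the displacement interpolation.

\begin{proposition}[Linearization error]\label{prop:lin}
For every $\eps>0$ there are $A_0,C_\eps>0$, depending on $\eps,a,M$, such that $A\le A_0$ implies
\[\Big(\fint\!\int_\alpha^\beta\frac{e^2}f\,dr\,d\theta\Big)^{1/2}\le\eps A+C_\eps\,SW^2(\mu,\nu).\]
\end{proposition}

\begin{proof}
By the symmetry $(\theta,r)\mapsto(-\theta,-r)$, it suffices to integrate over $r\ge0$. We assume $A\le1$. As $|\sigma|\le\sqrt h+h$, for each measurable $K\subset\Omega$ we have
\begin{equation}\label{eq:L1}
\int_K|\sigma|\le\Big(|K|\int_Kh\Big)^{1/2}+\int_Kh.
\end{equation}
In particular $|j|\lesssim\sqrt A$. Since $T$ matches the distribution functions, whose difference is $j$,
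\begin{equation}\label{eq:jT}
j(T(r))=\int_r^{T(r)}f,\qquad\text{and so}\qquad e(r)=j(r)-j(T(r))+\int_r^{T(r)}(f(s)-f(r))\,ds .
\end{equation}

\step{1} Let $J\subset(\alpha,\beta)$ be a compact interval and put $A_J=\int_{\{x\cdot\theta\in J\}}h$. Let $E\subset J$ be a set on which $T(r)\in J$ and $|T(r)-r|\le\delta$. By \eqref{eq:jT}, on $E$ we have
\[|e|\le\mathbf 1_{[-\delta,\delta]}\ast\big(\mathbf 1_J(R\sqrt h+Rh+\delta|f'|)\big).\]
We use Young's convolution inequality, measuring $Rh$ in $L^1$ and the other two terms in $L^2$. Since $(R\sqrt h)^2\le m\,Rh$, this gives
\begin{equation}\label{eq:young}
\int_Ee^2\lesssim\delta^2A_J\max_Jm+\delta A_J^2+\delta^4\int_J|f'|^2 .
\end{equation}

\step{2} Fix $N\ge2$. We first treat $r\in[0,r_N]$. On $J=[-\ell/2,r_{N+1}]$ the function $f$ is bounded below by a constant depending on $N$, and $\int_J|f'|^2\le C_N$ by Lemma~\ref{lem:fprime}. If $A$ is small in terms of $N$, then \eqref{eq:jT} implies
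\[T([0,r_N])\subset J,\qquad T(r_N)>r_{N-1},\qquad|T(r)-r|\le\delta:=C_N\sup|j|\ \text{ on }[0,r_N].\]
Recall that $\int|j|$ is the $1$-Wasserstein distance between the projections, so it is at most $W_\theta:=W(\hat\mu^\theta,\hat\nu^\theta)$. We compare $j$ with its average over an interval of length $\lambda\in(0,1)$, and apply \eqref{eq:L1} to a slab. This gives $\sup|j|\lesssim W_\theta/\lambda+\sqrt{\lambda A}+A$. Since also $\sup|j|\lesssim\sqrt A$, estimate \eqref{eq:young} yields
\begin{equation}\label{eq:bulk}
\int_0^{r_N}\frac{e^2}f\le C_N\big(\delta^2A+A^{5/2}\big)\le C_N\Big(\frac{A\,W_\theta^2}{\lambda^2}+(\lambda+\sqrt A)A^2\Big).
\end{equation}

\step{3} Set $A_k=\int_{K_k}h$ and $\Theta_k=4^{-k}A_k^2/|K_k|$. We claim that, with a constant independent of $N$,
\begin{equation}\label{eq:tail}
\int_{r_N}^\beta\frac{e^2}f\lesssim\sum_{k\ge N-1}k\,\Theta_k .
\end{equation}
Let $r\in I_k$ with $k\ge N$. By monotonicity, $T(r)\in I_l$ for some $l\ge N-1$.

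Suppose first that $|k-l|\le1$. By \eqref{eq:caps}, \eqref{eq:jT}, and \eqref{eq:L1} applied to $K_{k-1}$,
\[|T(r)-r|\le\delta:=C2^{-k}\min\big\{1,(A_{k-1}/|K_{k-1}|)^{1/2}\big\}.\]
We use \eqref{eq:young} with $J=[r_{k-1},r_{k+2}]$, together with Lemma~\ref{lem:fprime}. Up to a constant, these points of $I_k$ contribute at most
\[\delta^2A_{k-1}+\frac{\delta A_{k-1}^2}{m_k}+\delta^4k2^km_k\lesssim k\,\Theta_{k-1}.\]

Suppose next that $|k-l|\ge2$, and let $i=\min\{k,l\}$. The interval between $r$ and $T(r)$ contains $I_{i+1}$. Hence
\[|K_i|\lesssim|j(T(r))|\le(|K_i|A_i)^{1/2}+A_i,\]
which forces $|K_i|\lesssim A_i$. Moreover $|j(r)|\le|K_k|+2A_k$ and $|K_k|\lesssim2^{-i}f(r)$, so
\[\frac{e(r)^2}{f(r)}\lesssim\frac{A_k^2}{f(r)}+4^{-i}f(r).\]
The first term has integral $\lesssim\Theta_k$ over $I_k$. The points with a given value of $i$ lie in $[r_i,\beta)$. If there are any, the second term has integral $\lesssim4^{-i}|K_i|\lesssim\Theta_i$ over them. This proves \eqref{eq:tail}.

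\step{4} We now average over $\theta$. If $k\ge1$ and $x\in K_k$, then $x_k=(1-2^{-k})x$ satisfies $x_k\cdot\theta\in I_{k-1}$. So $1/|K_k|\lesssim2^k/m(\theta,x_k\cdot\theta)$ by \eqref{eq:caps}. The point $x_k$ does not depend on $\theta$, and $\zeta(x_k)\ge2^{-k}$. Using $A_k\le A$ and Lemma~\ref{lem:kappa}, we get
\[\fint\Theta_k\,d\theta\le4^{-k}A\int_\Omega h(x)\fint\frac{\mathbf 1_{K_k}(x)}{|K_k|}\,d\theta\,dx\lesssim2^{-k}A\int_\Omega h(x)\kappa(x_k)\,dx\lesssim k2^{-k}A^2 .\]
Together with \eqref{eq:bulk} and \eqref{eq:tail}, this gives
\[\fint\!\int_\alpha^\beta\frac{e^2}f\le\big(CN^22^{-N}+C_N(\lambda+\sqrt A)\big)A^2+C_N\lambda^{-2}A\,SW^2(\mu,\nu).\]
We choose $N$, then $\lambda$, then $A_0$, and apply Young's inequality to the last product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
We may assume $\Ent(\nu)<\infty$. Then
\[\Ent(\nu)-\Ent(\mu)-\langle w,Q_\nu-Q_\mu\rangle=\KL(\nu|\mu)+X,\qquad X:=\int\sigma\log\rho-\langle w,Q_\nu-Q_\mu\rangle .\]
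Since $\rho\simeq1$ and $(1+s)\log(1+s)-s\gtrsim\min\{|s|,s^2\}$ for $s\ge-1$, we have $\KL(\nu|\mu)\ge c_0A$ with $c_0=c_0(a,M)>0$.

By Lemma~\ref{lem:holder} and Fubini's theorem, which \eqref{eq:absconv} justifies, $\int\sigma\log\rho=\fint\!\int wj\,dr\,d\theta$. Hence $X=\fint\!\int we\,dr\,d\theta$. Apply Proposition~\ref{prop:lin} with $\eps=c_0/M$. If $A\le A_0$, it gives $|X|\le c_0A+MC_\eps SW^2(\mu,\nu)$, and \eqref{eq:key} follows.

It remains to treat $A>A_0$. The functions $\log\rho$ range over a relatively compact subset of $C(\overline\Omega)$. So $X$ is bounded, and it tends to zero uniformly as $SW(\mu,\nu)\to0$. Therefore $|X|\le c_0A_0+\Lambda SW^2(\mu,\nu)$ for some $\Lambda(a,M)$, and \eqref{eq:key} follows again.
\end{proof}

\section{Well-posedness and convergence of the sliced JKO scheme}\label{sec:wp}

Theorem~\ref{thm:key} allows us to compare two curves of regular measures. A weak solution is not known beforehand to remain regular, so the main task of this section is to propagate a bound on $\Sl$.

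\subsection{Strong solutions and weak-strong uniqueness}

\begin{definition}[Strong solutions]
A \emph{strong solution} on an interval is an $SW$-Lipschitz curve that satisfies \eqref{eq:incl} and takes its values in a single set $\Reg(a,M)$ with $a>0$.
\end{definition}

Suppose $\mu_t$ is regular, and both $\E(\mu_\cdot)$ and $Q_{\mu_\cdot}$ are differentiable at the interior time $t$. Applying \eqref{eq:key} to $\mu_s$ for $s$ on either side of $t$ gives the chain rule
\begin{equation}\label{eq:chain}
\frac d{dt}\E(\mu_t)=\langle w,\partial_tQ_{\mu_t}\rangle\qquad\text{for every }w\in\partial\E(\mu_t).
\end{equation}
By \eqref{eq:key}, $\E$ is Lipschitz on $\Reg(a,M)$, so \eqref{eq:chain} holds a.e.\ along a strong solution. Thus $\partial_tQ_{\mu_t}$ is orthogonal to differences of subgradients, which means that $-\partial_tQ_{\mu_t}$ is the subgradient of least norm. With Corollary~\ref{cor:slope} we get
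\begin{equation}\label{eq:EDE}
-\frac d{dt}\E(\mu_t)=|\mu'|^2(t)=\Sl^2(\mu_t)=|\partial\E|^2(\mu_t)\qquad\text{for a.e. }t.
\end{equation}
In particular, strong solutions are curves of maximal slope.

\begin{proposition}[Propagation of regularity]\label{prop:prop}
For all $a,M>0$ there are $T_0=T_0(a,M)>0$ and $\gamma=\gamma(a,M)$ with the following property. Let $(\mu_t)_{t\ge0}$ be a locally absolutely continuous curve with $\mu_0\in\Reg(a,M)$ that satisfies \eqref{eq:EDI} for $s=0$. Then it is a strong solution on $[0,T_0]$ with values in $\Reg(a/4,M+1)$, and $\Sl(\mu_t)\le\Sl(\mu_0)+\gamma t$ on that interval.
\end{proposition}

\begin{proof}
Let $\Lambda=\Lambda(a/4,M+1)$, and set
\[\gamma=2\Lambda(M+1)+2\Lambda^2\diam\Omega,\qquad L(t)=\Sl(\mu_0)+\gamma t.\]
By \eqref{eq:EDI}, $SW^2(\mu_t,\mu_0)\le2t(\E(\mu_0)-\inf\E)$, and $\E$ is bounded on $\Reg(a,M)$. So we can choose $T_0(a,M)$ such that $L\le M+1$ and $SW(\mu_t,\mu_0)\le\eps(a,M+1)$ on $[0,T_0]$. On this interval define
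\begin{align*}
E(t)&=\E(\mu_0)-\frac12\int_0^t\big(|\mu'|^2(s)+\Sl^2(\mu_s)\big)\,ds,\\
\Phi(t)&=\min_{\nu\in\PP(\overline\Omega)}\big\{\E(\nu)+L(t)\,SW(\nu,\mu_t)+\Lambda\,SW^2(\nu,\mu_t)\big\}.
\end{align*}
Both functions are absolutely continuous, and $\Phi(t)\le\E(\mu_t)\le E(t)$.

The set $G=\{t\in[0,T_0]:\Sl(\mu_t)\le L(t)\}$ contains $0$, and it is closed by Proposition~\ref{prop:sub}(iii). For $t\in G$, Proposition~\ref{prop:pos} gives $\mu_t\in\Reg(a/4,M+1)$. Theorem~\ref{thm:key} then gives $\Phi(t)=\E(\mu_t)$. In particular $\Phi(0)=E(0)$. We now compare the derivatives of $\Phi$ and $E$.

\step{1} Almost every $t\in G$ is the limit of a strictly decreasing sequence in $G$. Computing $\Phi'(t)$ along this sequence and using \eqref{eq:key}, we get
\[\Phi'(t)\ge-\Sl(\mu_t)\,|\mu'|(t)\ge E'(t).\]

\step{2} For a.e.\ $t\notin G$, let $\nu$ attain $\Phi(t)$ and put $\delta=SW(\nu,\mu_t)\le\diam\Omega$. Using $\nu$ as a competitor at times slightly before $t$, we find
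\begin{align*}
\Phi'(t)&\ge\gamma\delta-(L+2\Lambda\delta)|\mu'|\\
&\ge-\tfrac12|\mu'|^2-\tfrac12L^2+\delta(\gamma-2\Lambda L-2\Lambda^2\delta)\ \ge\ -\tfrac12|\mu'|^2-\tfrac12L^2\ >\ E'(t).
\end{align*}

\step{3} The function $\Phi-E$ is thus nondecreasing, nonpositive, and zero at $t=0$. So it vanishes, and $\E(\mu_t)=E(t)$. By the strict inequality in Step 2$^\circ$, the closed set $G$ has full measure, hence $G=[0,T_0]$. Let $w$ be the subgradient of least norm at $\mu_t$. For a.e.\ $t$, \eqref{eq:chain} now reads
\[-\tfrac12\|\partial_tQ_{\mu_t}\|^2-\tfrac12\|w\|^2=\langle w,\partial_tQ_{\mu_t}\rangle.\]
This means $\partial_tQ_{\mu_t}=-w$. Since $\|w\|\le M+1$, the curve is also Lipschitz.
\end{proof}

\begin{theorem}[Well-posedness]\label{thm:main}
Let $\Omega$ be a bounded convex $C^{1,1}$ domain and let $\mu_0$ be regular. There are $T_\ast\in(0,\infty]$ and a unique curve $(\mu_t)_{t\in[0,T_\ast)}$ starting at $\mu_0$ that is a strong solution on $[0,T]$ for every $T<T_\ast$, with the following properties.
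\begin{enumerate}
\item (Maximality) If $T_\ast<\infty$, then $\Sl(\mu_t)+1/\inf_\Omega\rho_t\to\infty$ as $t\nearrow T_\ast$.
\item (Weak-strong uniqueness) Every locally absolutely continuous curve that starts at $\mu_0$ and satisfies \eqref{eq:EDI} for $s=0$ coincides with $\mu_t$ on $[0,T_\ast)$. In particular, every weak solution does.
\item (Stability) If $\nu^n_0\to\mu_0$ narrowly and $\E(\nu_0^n)\to\E(\mu_0)$, then any weak solutions starting at $\nu_0^n$ converge to $\mu_t$ in $SW$, locally uniformly on $[0,T_\ast)$.
\end{enumerate}
Moreover, any two strong solutions with values in $\Reg(a,M)$ satisfy
\begin{equation}\label{eq:contr}
SW(\mu_t,\nu_t)\le e^{2\Lambda(a,M)t}\,SW(\mu_0,\nu_0).
\end{equation}
\end{theorem}

\begin{remark}
Since $\Sl\le|\partial^-\E|\le|\partial\E|$, part (ii) applies to every curve of maximal slope, for either slope, whose energy does not exceed $\E(\mu_0)$.
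\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w,\tilde w$ be subgradients of norm at most $M$ at $\mu,\nu\in\Reg(a,M)$. Adding the two instances of \eqref{eq:key} gives
\begin{equation}\label{eq:mono}
\langle w-\tilde w,Q_\mu-Q_\nu\rangle\ge-2\Lambda\|Q_\mu-Q_\nu\|^2 .
\end{equation}
Gr\"onwall's lemma yields \eqref{eq:contr}, so strong solutions are unique. They exist for a short time by Theorem~\ref{thm:exist} and Proposition~\ref{prop:prop}. Let $T_\ast$ be the maximal time of existence. Whenever $\mu_t\in\Reg(a,M)$, the solution extends up to $t+T_0(a,M)$. This proves (i).

For (ii), fix $T<T_\ast$ and choose $a,M$ such that $\mu_t\in\Reg(a,M)$ on $[0,T]$. By Proposition~\ref{prop:prop} the other curve is a strong solution on $[0,T_0(a,M)]$, so it equals $\mu_t$ there. By \eqref{eq:EDE}, it satisfies \eqref{eq:EDI} with equality for $s=0$ and $t=T_0$. Hence it satisfies \eqref{eq:EDI} for $s=T_0$, and we may repeat the argument. Finitely many steps reach $T$.

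For (iii), the curves are uniformly $\frac12$-H\"older by \eqref{eq:EDI} and take values in the compact set $\PP(\overline\Omega)$. So they are precompact for locally uniform convergence. By lower semicontinuity, every limit satisfies \eqref{eq:EDI} for $s=0$, and (ii) applies.
\end{proof}

\begin{remark}[Comparison with the Wasserstein flow]\label{rmk:FP}
Let $\rho_0$ be smooth and positive on $\overline\Omega$, and put $u=\log\rho_0+V_{\mu_0}$. By Proposition~\ref{prop:prop} and lower semicontinuity, $\Sl(\mu_t)\to\Sl(\mu_0)$ as $t\to0$. So the energy initially decreases at the rate $\Sl^2(\mu_0)$. For the Wasserstein flow with time dilated by $d$, the rate is $d\int|\nabla u|^2d\mu_0$.

By \eqref{eq:B} the first rate is at least the second. Equality requires $w(\theta,x\cdot\theta)=d\,\theta\cdot\nabla u(x)$ a.e. Then every $\theta$ is an eigenvector of $D^2u$, so $u=c|x|^2+b\cdot x+c'$. For all other data of this kind the two flows are different.
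\end{remark}

\subsection{Rate of convergence}

\begin{theorem}[First-order convergence]\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, let $T<T_\ast$. There are $C,\tau_0>0$ such that, for $\tau<\tau_0$ and any choice of minimizers in \eqref{eq:JKO},
\[\sup_{0\le t\le T}SW(\mu_t^\tau,\mu_t)\le C\tau .\]
\end{theorem}

\begin{proof}
Fix $T'\in(T,T_\ast)$ and $a,M$ such that $\mu_t\in\Reg(a,M)$ on $[0,T']$. Write $q(t)=Q_{\mu_t}$. Let $q_k$ and $\E_k$ be the quantile function and the energy of the $k$-th iterate. Let $w_k=(q_{k-1}-q_k)/\tau$ for $k\ge1$, and let $w_0$ be the subgradient of least norm at $\mu_0$.

\step{1} By Theorems~\ref{thm:exist} and~\ref{thm:main}, $\mu_t^\tau\to\mu_t$ on $[0,T']$. The convergence is uniform, since \eqref{eq:DG} gives $SW^2(\mu_s^\tau,\mu_t^\tau)\le C(|t-s|+\tau)$. Also $w^\tau\rightharpoonup-q'$ in $L^2(0,T';\Hil)$. By \eqref{eq:DG}, Fatou's lemma and \eqref{eq:EDE},
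\[\limsup_{\tau\to0}\int_0^{T'}\|w^\tau\|^2\le2\big(\E(\mu_0)-\E(\mu_{T'})\big)-\int_0^{T'}\Sl^2(\mu_t)\,dt=\int_0^{T'}\|q'\|^2.\]
So $w^\tau$ converges strongly. As $\|q'\|\le M$, we deduce
\begin{equation}\label{eq:meas}
\big|\{t\le T':\|w_t^\tau\|>M+1\}\big|\to0 .
\end{equation}

\step{2} We claim that $\|w_k\|\le M+2$ for $k\tau\le T'$, provided $\tau$ is small. Let $M'=3(M+2)$ and $\Lambda=\Lambda(a/4,M')$. Take $\tau$ so small that $\Lambda\tau\le\frac16$ and $SW(\mu_t^\tau,\mu_t)\le\eps(a,M')$ on $[0,T']$. By Proposition~\ref{prop:pos}, \eqref{eq:key} then holds at each iterate with $\|w_k\|\le M'$.

Suppose $\|w_{k-1}\|\le M+2$. Minimality and \eqref{eq:key} give
\begin{equation}\label{eq:drop}
\tfrac\tau2\|w_k\|^2\le\E_{k-1}-\E_k\le\tau\|w_{k-1}\|\|w_k\|+\Lambda\tau^2\|w_k\|^2 .
\end{equation}
Hence $\|w_k\|\le M'$. Now \eqref{eq:mono} applies to the two iterates and gives $\|w_k\|\le\|w_{k-1}\|+2\Lambda M'\tau$. So, before it first exceeds $M+2$, the norm $\|w^\tau\|$ must spend a time at least $(2\Lambda M')^{-1}-\tau$ above $M+1$. By \eqref{eq:meas} this is impossible for small $\tau$.

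\step{3} For $t=(k-1+s)\tau$ with $s\in[0,1]$, let
\[y(t)=s\|q_k-q(t)\|^2+(1-s)\|q_{k-1}-q(t)\|^2.\]
Then $y$ is Lipschitz, $y(0)=0$, and $\|q_k-q(t)\|^2\le2y(t)+C\tau^2$. For a.e.\ $t\le T$, inequality \eqref{eq:key} gives
\begin{align*}
\tfrac12y'&=\langle w_k,q-q_k\rangle-\tfrac\tau2\|w_k\|^2+\langle-q',sq_k+(1-s)q_{k-1}-q\rangle\\
&\le\big[(1-s)(\E_{k-1}-\E_k)-\tfrac\tau2\|w_k\|^2\big]+C(y+\tau^2).
\end{align*}
By \eqref{eq:drop}, the bracket is $O(\tau)$, and its integral over a full step is at most
\[\tfrac{\tau^2}4\big(\|w_{k-1}\|^2-\|w_k\|^2\big)+C\tau^3.\]
The first terms telescope, so $y(t)\le C\tau^2+C\int_0^ty$. Gr\"onwall's lemma concludes the proof.
\end{proof}

\section{Eventual regularity and convergence to equilibrium}\label{sec:long}

We return to arbitrary data of finite energy. When $U=0$, the minimizer of $\E$ is the Gibbs measure $\mu_\infty$, whose density $\rho_\infty$ is proportional to $e^{-V}\mathbf 1_\Omega$. Let $C_\theta$ be the Poincar\'e constant of $\hat\mu_\infty^\theta$ and set $\overline C=\fint C_\theta\,d\theta$. This is finite, as each $C_\theta$ is at most the Poincar\'e constant of $\mu_\infty$.

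\begin{theorem}[Long-time behavior]\label{thm:long}
Let $\Omega$ be a bounded convex $C^{1,1}$ domain and let $(\mu_t)$ be a weak solution.
\begin{enumerate}
\item There is $t_1<\infty$ such that $(\mu_t)$ is a strong solution on $[t_1,\infty)$. Moreover $\Sl(\mu_t)\to0$ as $t\to\infty$.
\item For all $a,M>0$ there is $\delta>0$ such that $T_\ast=\infty$ whenever $\mu_0\in\Reg(a,M)$ and $\E(\mu_0)\le\inf\E+\delta$.
\item If $U=0$, then $t_1$ can be chosen independently of the solution and its datum. Furthermore, $\rho_t\to\rho_\infty$ uniformly on $\Omega$, and
\[\limsup_{t\to\infty}\frac1t\log\KL(\mu_t|\mu_\infty)\le-\frac2{\overline C}.\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a density $f$ on $\R$ with distribution function $F$, the Minkowski and Cauchy--Schwarz inequalities give
\[\Var_f(g)\le\Big(\int|g'|\sqrt{F(1-F)}\Big)^2\le\int\frac{F(1-F)}f\int|g'|^2f.\]
Thus $\overline C\le SJ_2(\mu_\infty)$, where $SJ_2$ is the average of $\int F(1-F)/f$ over all projections. This functional controls the sampling error in~\cite[Section 6]{PS}, and by (iii) it also bounds the relaxation time of the flow.
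\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
\step{1} We claim that there are $a_\ast>0$ and $\eta\in(0,1]$ such that $\Sl(\mu)\le\eta$ implies $\mu\in\Reg(a_\ast,1)$. If $\Sl(\mu)=0$, then $\rho$ is proportional to $e^{-V_\mu}$, so $\rho\ge4a_\ast$ for a constant $a_\ast$ independent of $\mu$. If $\Sl(\mu_n)\to0$, the energies are bounded by \eqref{eq:H1}, and every limit point satisfies $\Sl=0$. Proposition~\ref{prop:pos} then gives $\rho_n\ge a_\ast$ for large $n$. The claim follows.

\step{2} Call a time $s$ \emph{good} if \eqref{eq:EDI} holds for $s$ and $\Sl(\mu_s)\le\eta$. If \eqref{eq:EDI} holds for $s$, then
\begin{equation}\label{eq:bad}
|\{t\ge s:t\text{ is not good}\}|\le2\eta^{-2}\big(\E(\mu_s)-\inf\E\big).
\end{equation}
Let $T_1=T_0(a_\ast,1)$. For each good $s$, the curve is a strong solution on $[s,s+T_1]$ with values in $\Reg(a_\ast/4,2)$. By \eqref{eq:bad} there is a good $t_1$ after which the times that are not good have measure less than $T_1$. The intervals $[s,s+T_1]$ with $s$ good then cover $[t_1,\infty)$, so the solution is strong there.

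By Proposition~\ref{prop:prop}, there is a fixed $\gamma$ such that $\Sl(\mu_t)\le\Sl(\mu_s)+\gamma(t-s)$ for $t\ge s\ge t_1$. Since $\Sl^2(\mu_t)$ is integrable, it tends to zero. This proves (i).

If $2\delta/\eta^2<\min\{T_0(a,M),T_1\}$, then \eqref{eq:bad} with $s=0$ allows us to take $t_1<T_0(a,M)$. This proves (ii).

\step{3} Let $U=0$. Set $u_t=\log(\rho_t/\rho_\infty)$ and $H(t)=\KL(\mu_t|\mu_\infty)=\E(\mu_t)-\inf\E$. When $\Sl(\mu_t)\le\eta$, Lemma~\ref{lem:holder} and $\int e^{u_t}d\mu_\infty=1$ give
\[H(t)\le\|u_t\|_\infty\lesssim\Sl(\mu_t).\]
This proves the uniform convergence. When $\Sl(\mu_t)>\eta$, the Jensen and Sobolev inequalities give $\Ent(\mu_t)\le d\log\|\rho_t\|_{L^{d/(d-1)}}\lesssim\Sl(\mu_t)$. So $H\lesssim\Sl$ at all times.

By \eqref{eq:EDI}, $H$ agrees a.e.\ with a nonincreasing function satisfying $H'\le-cH^2$ a.e. Thus $H(t)\le1/(ct)$ for a.e.\ $t$. By \eqref{eq:bad}, $t_1$ can be chosen independently of the solution.

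Finally, for $t\ge t_1$ let $w$ be the subgradient of least norm. By Lemma~\ref{lem:holder}, $u_t=R^\ast g+\text{const}$ with $\partial_rg=w$. The Minkowski, Poincar\'e and Cauchy--Schwarz inequalities give
\[\Var_{\mu_\infty}(u_t)\le\Big(\fint C_\theta^{1/2}\|w(\theta,\cdot)\|_{L^2(\hat\mu_\infty^\theta)}\,d\theta\Big)^2\le\overline C\,e^{\|u_t\|_\infty}\Sl^2(\mu_t).\]
Since $\|u_t\|_\infty\to0$ and $\int e^{u_t}d\mu_\infty=1$, Taylor's formula gives $H=(\frac12+o(1))\Var_{\mu_\infty}(u_t)$. By \eqref{eq:EDE}, $H'=-\Sl^2\le-(2/\overline C-o(1))H$, which completes the proof.
\end{proof}

\end{document}
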